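# Sharp limits on improving FDR control for finitely composite nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each true null follows one of $L$ known densities, while the prior on these densities and the density under false nulls are unknown. Chi proposed to control the false discovery rate (FDR) by maximizing $p$-values over the priors compatible with the data, and asked how this compares with maximizing local FDRs. We compare procedures by the level they need in order to reject a given fraction of the nulls with probability tending to one.

A constant $\kappa$ of the null family bounds the factor by which any valid procedure can improve on the local FDR rule with known data density. It also bounds the factor by which any valid thresholding of the same one-to-one statistic can improve on Chi's procedure. For every finite family of continuous densities, both bounds are sharp in the worst case.

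We prove $\kappa\le hb$, where $h$ is a Helly number and $b$ a breadth of the family, and show that this is sharp for all $h\le b$. For normal nulls with identity covariance, $b$ is the largest number of null means in convex position, and $\kappa\ge b$. For a cubic grid of means in fixed dimension $d$, $\kappa$ has order $L^{(d-1)/(d+1)}$.

## 1. Introduction

When the null is simple, the distribution of the data has a largest component that can be attributed to true nulls [17]. That component is least favorable at every point of the sample space, so it calibrates tail-area FDRs and local FDRs alike. The same is true of an unknown symmetric null [2, 20]. When the null is a mixture of several distributions with an unknown prior, there is usually no largest component. Different observations then have different least favorable priors.

Chi [6] handles this case by maximizing each $p$-value over the priors that the empirical distribution allows, and then applying the BH procedure [5]. His article closes with a second proposal, which maximizes the local FDR [8] point by point, and leaves open how far the two can differ. Both proposals guard against many priors at once, although only one prior generates the data. We determine the largest possible cost of doing so.

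The optimality results we know of concern other questions. For a known two-group model, optimal rules are given in [12, 16, 18]. Nie and Wu [16] show that randomizing between rejection regions can help even asymptotically, and we borrow this device. Gao and Roquain [11] optimize the estimate of the fraction of true nulls for given $p$-values. Liu and Lin [14] prove minimax properties of error estimators for union nulls, with regions based on the largest component $p$-value. These results do not compare Chi's two proposals, or relate their losses to the structure of the null family.

Section 2 describes the two procedures. Section 3 introduces a constant $\kappa$ that measures how nearly one prior can be least favorable everywhere. For continuous null densities, $\kappa$ is exactly the worst-case factor in the level lost by either procedure. For Chi's BH procedure there is a second sharp bound, $1+\ln(1/r)$, where $r$ is the fraction of nulls to be rejected.

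Section 4 contains the main structural result, a sharp bound on $\kappa$ that does not involve the number of null distributions. For normal nulls it reduces the problem to discrete geometry. With $L\ge2$ means in the plane, $\kappa$ equals 2 on a line and $L$ on a circle, and has order $L^{1/3}$ on a square grid. Section 5 discusses the scope of the results. Proofs are in the Appendix.

### 1.1. Assumptions and notation

The null distributions $F_1,\dots,F_L$ on $\mathbb R^d$ have Borel densities $f_1,\dots,f_L$, of which finite versions are fixed. Boldface letters denote $L$-vectors. A *mixture* is any function $\boldsymbol c^\top\boldsymbol f$ with $\boldsymbol c\ge0$. It need not integrate to 1.

A *model* consists of a vector $\boldsymbol c\in\Delta=\{\boldsymbol c\ge 0:\sum c_k\le1\}$, called its null part, and a distribution $G$ with a density. Independently for $i=1,\dots,n$, with probability $c_k$ the $i$th null is true and $X_i\sim F_k$. With probability $a=1-\sum c_k$ it is false and $X_i\sim G$. The data thus have distribution
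$$Q=\boldsymbol c^\top\boldsymbol F+aG,$$
with density $q$ and empirical distribution $Q_n$.

Procedures may be randomized. If $R$ nulls are rejected and $V$ of these are true, then $\mathrm{FDR}=E[V/(R\vee1)]$. A procedure is *valid* at level $\alpha$ if $\limsup_n\mathrm{FDR}\le\alpha$ in every model. It is *exactly valid* if $\mathrm{FDR}\le\alpha$ for every $n$ and every model. It *reaches* $r$ under $Q$ if
$$P(R\ge un)\to1\quad\text{for every }u<r .$$
Rejecting many nulls only occasionally therefore earns no credit.

A *statistic* is a one-to-one Borel map $s:\mathbb R^d\to\mathbb R$, and $D_t=\{x:s(x)\le t\}$. Lower-tail testing on the line corresponds to $s(x)=x$. A summary that is not one-to-one is covered by regarding its values as the observations, provided they have densities. A *threshold procedure* rejects exactly the nulls with $X_i\in D_\tau$, where $\tau\in[-\infty,\infty]$ may depend in any way on the data and on independent randomization.

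## 2. Testing based on compatible priors

The null parts of the models with data density $q$ form the compact convex set
$$\Gamma=\{\boldsymbol c\ge0:\ \boldsymbol c^\top\boldsymbol f\le q\ \text{a.e.}\}.$$
No data can distinguish between these models. Define
$$m(A)=\max_{\boldsymbol c\in\Gamma}\boldsymbol c^\top\boldsymbol F(A),\qquad \rho(x)=\max_{\boldsymbol c\in\Gamma}\boldsymbol c^\top\boldsymbol f(x).\tag{2.1}$$
Taking a countable dense subset of $\Gamma$ shows that $\rho$ is measurable and $\rho\le q$ a.e. By conditioning on the data, the FDR of any procedure in the model with null part $\boldsymbol c\in\Gamma$ is
$$\mathrm{FDR}_{\boldsymbol c}=E\Big[\frac1{R\vee1}\sum_{i\text{ rejected}}\frac{\boldsymbol c^\top\boldsymbol f(X_i)}{q(X_i)}\Big].\tag{2.2}$$

The first procedure is Procedure 3.2 of [6]. Let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. Let $\mathcal T_n\subset\mathbb R$ be finite sets whose distance from each real number tends to 0.

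**Procedure 2.1** (Constrained BH). Let $M_n(t)$ be the maximum of $\boldsymbol c^\top\boldsymbol F(D_t)$ over those $\boldsymbol c\in\Delta$ that satisfy
$$\boldsymbol c^\top\boldsymbol F(A)\le Q_n(A)+\epsilon_n$$
for all $A=D_{s(X_i)}$ and all $A=D_v\setminus D_u$ with $u<v$ in $\mathcal T_n$. Apply the BH procedure at level $\alpha$ to the $p$-values $M_n(s(X_i))$. ∎

The second uses the statistic suggested in [6, Section 6], with the running-average calibration of [18]. We study its ideal form, in which $q$ is known.

**Procedure 2.2** (Local FDR). Sort the values $\rho(X_i)/q(X_i)$ increasingly. Reject the nulls in the longest initial segment whose average is at most $\alpha$. ∎

By (2.2), Procedure 2.2 has $\mathrm{FDR}\le\alpha$ in every model with data density $q$. For Procedure 2.1 we need a variant of [6, Theorem 3.2].

**Proposition 2.1.** *Run Procedure 2.1 at level $\beta$.*

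1) *If $m(D_t)<\beta Q(D_t)$ for some $t$, then with probability tending to 1 it rejects all nulls with $X_i\in D_t$.*
2) *If there is $\beta'>\beta$ with $m(D_t)\ge\beta'Q(D_t)$ for all $t$, then $R/n\to0$ in probability.*

The sequential $p$-values of [6] are at least as large as those above. Part 2), and the negative results derived from it, therefore apply to them too.

**Example 2.1.** Let $f_k=(1-\epsilon)\mathbf 1_{(0,1]}+\epsilon\mathbf 1_{(-k,1-k]}$ and $c_k=(1-a)/L$. Let $G$ be uniform on $(-L,0]$ and $s(x)=x$. Put
$$\alpha_0=\frac{(1-a)\epsilon}{(1-a)\epsilon+a},$$
and take $\epsilon$ so small that $L\alpha_0\le1$. Then $\Gamma=\{\boldsymbol c\ge0:\sum c_k\le1-a\}$. Hence $m(D_0)=\alpha_0Q(D_0)$, while $\rho\ge L\alpha_0q$ everywhere. At any level strictly between $\alpha_0$ and $L\alpha_0$, Procedure 2.1 has power tending to 1 and Procedure 2.2 rejects nothing. ∎

## 3. Limits on improvement

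### 3.1. Outlines

In Example 2.1, the interval $(0,1]$ limits the total weight of the null distributions. The local FDR nevertheless assigns all of that weight to each of them in turn. The following constant measures how far this can go in a given family.

Let $\kappa$ be the smallest number such that, for every density $q$, some $\boldsymbol c^*\in\Gamma$ satisfies
$$\rho(x)\le\kappa\,\boldsymbol c^{*\top}\boldsymbol f(x)\quad\text{for all }x.\tag{3.1}$$
Averaging the $L$ largest multiples of the coordinate vectors that lie in $\Gamma$ shows that $\kappa\le L$. The minimum is attained because $\Gamma$ is compact.

### 3.2. Bounds for valid procedures

**Theorem 3.1.** *Fix $Q$ and $r\in(0,1)$.*

1) *For every $n$, a procedure with $\mathrm{FDR}\le\alpha$ in all models with data distribution $Q$ satisfies*
$$E\Big[\frac1{R\vee1}\sum_{i\text{ rejected}}\frac{\rho(X_i)}{q(X_i)}\Big]\le\kappa\alpha .$$
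2) *If a procedure valid at level $\alpha$ reaches $r$, then so does Procedure 2.2 at every level $\beta>\kappa\alpha$.*
3) *If a threshold procedure valid at level $\alpha$ reaches $r$, then so does Procedure 2.1, with the same statistic, at every level*
$$\beta>\min\{\kappa,\ 1+\ln(1/r)\}\,\alpha .$$

The competing procedure may be designed with full knowledge of $Q$.

### 3.3. Constructions attaining the bounds

To show that the bounds are sharp, we need competitors that guard against one prior at a time.

**Proposition 3.1.** *Let $A_1,\dots,A_N$ be Borel sets with $Q(A_j)>0$, and let $\lambda_j\ge0$ sum to 1. Suppose*
$$\max_{\boldsymbol c\in\Gamma}\sum_j\lambda_j\frac{\boldsymbol c^\top\boldsymbol F(A_j)}{Q(A_j)}<\alpha .$$
*Then some procedure is exactly valid at level $\alpha$, reaches $\min_jQ(A_j)$ under $Q$, and always has one of $\emptyset,A_1,\dots,A_N$ as its rejection region.*

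Say that Procedure 2.1 is *beaten by a factor $K$ at level $\alpha$* in a model if both of the following hold:

- a threshold procedure with the same statistic, exactly valid at level $\alpha$, reaches some $r>0$;
- Procedure 2.1 at level $K\alpha$ has $R/n\to0$ in probability.

**Theorem 3.2.** *Let $f_1,\dots,f_L$ be any continuous densities, and let $1\le K<\kappa$.*

1) *For every $\alpha\in(0,1/K)$ there are a model, a statistic and $r>0$ with the following properties. Procedure 2.1 at level $\alpha$ reaches $r$, and so does a procedure exactly valid at level $\alpha$. Procedure 2.2 at level $K\alpha$ almost surely rejects nothing.*
2) *For every sufficiently small $\alpha>0$ there are a model and a statistic for which Procedure 2.1 is beaten by a factor $K$ at level $\alpha$.*

Thus $\kappa$ cannot be lowered in Theorem 3.1 for any continuous family. In particular, it is exactly the worst-case factor by which Chi's local FDR proposal falls behind his BH procedure.

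The statistic in Theorem 3.2 is chosen to suit the model. The losses also occur with ordinary lower-tail $p$-values.

**Theorem 3.3.** *Let $d=1$ and $s(x)=x$.*

1) *Let $1\le K<L$. For every sufficiently small $\alpha>0$ there are $L$ normal null distributions and a model in which Procedure 2.1 is beaten by a factor $K$ at level $\alpha$. The fraction $a$ can be made arbitrarily small. If $L=2$, the nulls can be any two distinct normal distributions with equal variance.*
2) *Let $r\in(0,1)$ and $1\le K<1+\ln(1/r)$. There are a finite null family, a model and a level at which Procedure 2.1 is beaten by a factor $K$, with the competitor reaching $r$.*

## 4. Evaluation of the constant

### 4.1. General null distributions

Let $\mathcal F$ be a finite family of nonnegative functions, and put $\mathcal F_x=\{f\in\mathcal F:f(x)>0\}$. A *cap at $x$* is a subfamily of the form
$$\{f\in\mathcal F_x:\ f(y)\ge\sigma f(x)\},$$
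where $y$ is a point and $\sigma\ge0$. A collection of caps at $x$ is *irredundant* if each cap has a *private member*, that is, one lying in none of the other caps.

- The *breadth* $b$ is the largest size of an irredundant collection of caps at a common point.
- The *Helly number* $h$ is the largest size of an irredundant collection of caps at a common point $x$ that covers $\mathcal F_x$.

For $\mathcal F=\{f_1,\dots,f_L\}$ we have $1\le h\le b\le L$. Rescaling members by positive constants changes neither number. The breadth does not increase on passing to a subfamily or to a subset of the points.

**Theorem 4.1.**

1) *Every finite null family satisfies $\kappa\le hb$.*
2) *For all integers $1\le h\le b$ and every $K<hb$, there is a finite family of continuous densities on $\mathbb R$ with Helly number at most $h$, breadth at most $b$, and $\kappa>K$.*

The two factors have separate origins. Replacing $\rho$ by the upper envelope of the largest admissible multiples of single null densities costs at most $h$. Replacing that envelope by one mixture costs at most $b$.

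The second step follows a scheme from potential theory, in which Kishi's existence theorem [13] is combined with a maximum principle of Ugaheri's type [19]. A classical relative is the theorem of Erdős and Kővári [9] that the maximum modulus of an entire function is within constant factors of a power series with nonnegative coefficients.

**Proposition 4.1.**

1) *The constant of a union of two null families is at most the sum of their constants.*
2) *Suppose the densities are positive on the same set, and each ratio $f_k/f_l$ is a monotone function of one real function $T(x)$ there. Then $b\le2$, and so $\kappa\le4$.*
3) *If $f_k(x)\propto w(x)e^{\theta_kT(x)}$ with real $\theta_k$, then $\kappa\le2$.*

### 4.2. Normal null distributions

Points are in *convex position* if each is a vertex of their convex hull.

**Theorem 4.2.** *Let the null distributions be $N(\theta,I_d)$, $\theta\in\Theta$, where $\Theta\subset\mathbb R^d$ has $L\ge2$ points. Then $b$ is the largest number of points of $\Theta$ in convex position, and*
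$$b\le\kappa\le hb .$$
*Moreover, the following hold.*

1) *If $\Theta$ is collinear, then $\kappa=2$. If $\Theta$ is in convex position, then $\kappa=L$.*
2) *If $\Theta$ is an invertible affine image of $\{1,\dots,J\}^d$, then $\kappa\le2^db$. For fixed $d$, as $J\to\infty$,*
$$\kappa\asymp L^{(d-1)/(d+1)} .$$
3) *If $d=2$ and no three points of $\Theta$ are collinear, then $\kappa\ge\frac12\log_2L$. Whenever $L$ is a power of 2, some such $\Theta$ has $\kappa\le24\log_2L$.*

**Example 4.1.** The null families in simulations 1, 3 and 5 of [6] are normal with equal variances, so $\kappa=2$. For these nulls, whatever the prior and the alternative density, a fraction reached by a valid threshold procedure at level $\alpha$ is reached by Procedure 2.1 at every level above $2\alpha$.

For a mediation null, $\Theta$ lies on the two coordinate axes of $\mathbb R^2$. If it meets all four open half-axes, then $b\ge4$, while Proposition 4.1 gives $\kappa\le2+2$. Hence $\kappa=4$, however large $L$ is. ∎

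## 5. Discussion

Chi [6] also considers how finely an infinite null family should be divided. Theorem 4.2 shows one effect of refining a grid of normal means. On the line, the worst-case loss of either procedure stays at 2. In higher dimensions it grows as a power of the number of grid points.

The sharpness results are worst-case statements. The alternatives are specially constructed, the fraction $r$ in Theorem 3.2 may be small, and the model is fixed as $n\to\infty$. The procedures of Proposition 3.1 are valid in every model but are tailored to one $Q$, so they are not proposed for routine use. We have not studied the cost of estimating $q$ in Procedure 2.2.

Two questions remain. The best universal bound under monotone likelihood ratios lies between 2 and 4, and we do not know its value. We also do not know whether $\kappa/b$ is bounded over all normal location families in a fixed dimension.

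## Appendix

For a function $g$, write $g[A]=\int_Ag$. The definitions of $\Gamma$, $m$ and $\rho$ make sense for any nonnegative integrable $q$. Rescaling $q$ affects neither (3.1) nor the ratios $m(A)/q[A]$ and $\rho/q$. In the constructions we therefore leave $q$ unnormalized.

### A.1. Proofs for Section 2

*Proof of Proposition 2.1.* Since $s$ is one-to-one, $Q(D_t)$ and $F_k(D_t)$ are continuous in $t$.

1) Almost surely $\sup_u|Q_n(D_u)-Q(D_u)|\to0$. Let $\boldsymbol c$ be a limit point of vectors attaining $M_n(t)$. By the assumptions on $\epsilon_n$ and $\mathcal T_n$,
$$\boldsymbol c^\top\boldsymbol F(D_v\setminus D_u)\le Q(D_v\setminus D_u)\quad\text{for all }u<v .$$
The inequality extends to all preimages of Borel sets under $s$. As $s$ is one-to-one and Borel, these are all the Borel sets of $\mathbb R^d$. Thus $\boldsymbol c\in\Gamma$, and $\limsup M_n(t)\le m(D_t)$.

Hence $M_n(t)\le\beta Q_n(D_t)$ eventually. Since $M_n$ is nondecreasing, the $nQ_n(D_t)$ observations in $D_t$ then all have $p$-values at most $\beta Q_n(D_t)$. The BH procedure rejects them.

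2) By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_u|Q_n(D_u)-Q(D_u)|\le\epsilon_n/2$ with probability tending to 1. On this event every $\boldsymbol c\in\Gamma$ meets the constraints, so $M_n(t)\ge m(D_t)$ for all $t$. If $R>0$ and $\tau$ is the largest rejected $s(X_i)$, then
$$\beta'(R/n-\epsilon_n)\le\beta'Q(D_\tau)\le M_n(\tau)\le\beta R/n .$$
Hence $R/n\le\beta'\epsilon_n/(\beta'-\beta)$. ∎

### A.2. Proofs for Section 3

*Proof of Theorem 3.1.* 1) With $\boldsymbol c^*$ as in (3.1), the expectation is at most $\kappa\,\mathrm{FDR}_{\boldsymbol c^*}$ by (2.2).

2) Fix $u\in(0,r)$. Let $Z_n$ be the average of the $\lceil un\rceil$ smallest values $\rho(X_i)/q(X_i)$. These values are iid in $[0,1]$. By convergence of their empirical quantile functions, $Z_n$ converges almost surely to a constant $z$.

When $R\ge un$, the average over the rejected nulls is at least $Z_n$. The argument for 1) therefore gives
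$$z\le\kappa\limsup_n\mathrm{FDR}_{\boldsymbol c^*}\le\kappa\alpha<\beta.$$
So Procedure 2.2 rejects at least $un$ nulls with probability tending to 1.

3) Fix $u\in(0,r)$ and put
$$\beta_u=\inf\{m(D_t)/Q(D_t):Q(D_t)\ge u\}.$$
Consider the model with null part $\boldsymbol c\in\Gamma$. By the Glivenko–Cantelli theorem, the competitor has $Q(D_\tau)\ge u$ with probability tending to 1. Its false discovery proportion is $\boldsymbol c^\top\boldsymbol F(D_\tau)/Q(D_\tau)+o_P(1)$. Validity gives
$$\inf_{t:\,Q(D_t)\ge u}\frac{\boldsymbol c^\top\boldsymbol F(D_t)}{Q(D_t)}\le\alpha\quad\text{for every }\boldsymbol c\in\Gamma.\tag{A.1}$$
Since $m(D_t)\le\kappa\,\boldsymbol c^{*\top}\boldsymbol F(D_t)$, it follows that $\beta_u\le\kappa\alpha$.

For the logarithmic bound we use a weighting familiar from the competitive analysis of pricing [3]. Let $\gamma=u^{-1/J}$ and $u_k=u\gamma^k$ for $0\le k\le J$. For $k<J$, choose $t_k$ and $\boldsymbol c^{(k)}\in\Gamma$ with
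$$Q(D_{t_k})=u_k,\qquad \boldsymbol c^{(k)\top}\boldsymbol F(D_{t_k})\ge\beta_uu_k.$$
Let $w_0=1$ and $w_k=1-1/\gamma$ for $0<k<J$. Then
$$W:=\sum_kw_k\le1+\ln(1/u),\qquad\sum_{i\le k}w_iu_i=u_k .$$

Put $\boldsymbol c=W^{-1}\sum w_k\boldsymbol c^{(k)}\in\Gamma$. If $u_k\le Q(D_t)\le u_{k+1}$, then $D_t$ contains $D_{t_0},\dots,D_{t_k}$ up to $Q$-null sets. Hence
$$\boldsymbol c^\top\boldsymbol F(D_t)\ge\frac{\beta_uu_k}W\ge\frac{\beta_uQ(D_t)}{\gamma W}.$$
Applying (A.1) and letting $J\to\infty$ gives $\beta_u\le(1+\ln(1/u))\alpha$.

Thus $\beta_u<\beta$ for all $u<r$ close to $r$. Proposition 2.1 finishes the proof. ∎

In [6], models must have $0<a<1$ and $G\ne F_k$ for all $k$. Requiring validity only in such models changes nothing. If $Q$ comes from one with null part $\boldsymbol c_0$, and $\boldsymbol c\in\Gamma$, then $(1-\epsilon)\boldsymbol c+\epsilon\boldsymbol c_0$ gives such a model for all but finitely many $\epsilon\in(0,1)$. By (2.2), its FDR is at least $(1-\epsilon)\mathrm{FDR}_{\boldsymbol c}$.

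*Proof of Proposition 3.1.* Let $\Lambda(\boldsymbol c)$ be the sum in the statement, and choose $\alpha'<\alpha$ with $\Lambda<\alpha'$ on $\Gamma$. The compact set $C=\{\boldsymbol c\in\Delta:\Lambda(\boldsymbol c)\ge\alpha'\}$ misses $\Gamma$. So each $\boldsymbol c\in C$ has a Borel set $E$ with $\boldsymbol c^\top\boldsymbol F(E)>Q(E)$.

By compactness, there are a finite collection $\mathcal E\supset\{A_1,\dots,A_N\}$ and $\delta>0$ such that each $\boldsymbol c\in C$ satisfies $\boldsymbol c^\top\boldsymbol F(E)>Q(E)+2\delta$ for some $E\in\mathcal E$. Decrease $\delta$ so that $\delta<\min_jQ(A_j)$ and
$$\sum_j\lambda_j\frac{\boldsymbol c^\top\boldsymbol F(A_j)+\delta}{Q(A_j)-\delta}\le\alpha-\delta\quad\text{for all }\boldsymbol c\in\Delta\setminus C.\tag{A.2}$$

The procedure checks that $|\mathcal E|\le4n\delta^3$ and that $|Q_n(E)-Q(E)|\le\delta$ for all $E\in\mathcal E$. If the check succeeds, it uses the region $A_j$ with probability $\lambda_j$. Otherwise it rejects nothing. It reaches $\min_jQ(A_j)$ under $Q$ by the law of large numbers.

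Now take any model, with null part $\boldsymbol c$, and any $n$ with $|\mathcal E|\le4n\delta^3$. Let $V_n(E)$ be the number of true nulls with $X_i\in E$, divided by $n$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$|V_n(E)-\boldsymbol c^\top\boldsymbol F(E)|\le\delta\quad\text{for all }E\in\mathcal E.$$
Work on this event. If $\boldsymbol c\in C$, the check fails because $Q_n\ge V_n$. If $\boldsymbol c\notin C$, then (A.2) bounds the false discovery proportion, averaged over $j$, by $\alpha-\delta$. In both cases $\mathrm{FDR}\le\alpha$. ∎

*Proof of Theorem 3.2.* Choose $K_1\in(K,\kappa)$, with $K_1\alpha<1$ in part 1). There is a density $q_0$, with associated $\Gamma_0$ and $\rho_0$, for which the open sets $\{\boldsymbol c:K_1\boldsymbol c^\top\boldsymbol f(x)<\rho_0(x)\}$ cover $\Gamma_0$. Finitely many distinct points $x_1,\dots,x_N$ with $\rho_0(x_j)>0$ suffice. By the minimax theorem there are weights $\lambda_j$, summing to 1, with
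$$\sum_j\lambda_j\frac{\boldsymbol c^\top\boldsymbol f(x_j)}{\rho_0(x_j)}<\frac1{K_1}\quad\text{for all }\boldsymbol c\in\Gamma_0 .$$
Discard the points of zero weight.

Let $\psi_j$ be a mixture attaining the maximum that defines $\rho_0(x_j)$, and put $g=\max_j\psi_j$. Then $g$ is continuous and integrable, $g\le\rho_0$, and $g(x_j)=\rho_0(x_j)$. Therefore
$$\sum_j\lambda_j\frac{\psi(x_j)}{g(x_j)}<\frac1{K_1}\quad\text{for every mixture }\psi\le g.\tag{A.3}$$

Fix $M>1$ and $\eta\in(0,1)$. Take disjoint closed balls $B_j$ centered at $x_j$, with union $B$. Define
$$q=Mg\ \text{ on }B,\qquad q=g\ \text{ elsewhere}.\tag{A.4}$$
If all the radii are small enough, then

(i) $\psi_j\ge(1-\eta)g$ on $B_j$;

(ii) $\sum_j\lambda_j\psi[B_j]/g[B_j]<1/K_1$ for every mixture $\psi\le q$ a.e.

Property (i) follows from continuity. If (ii) failed along radii tending to 0, the offending mixtures would have coefficients summing to at most $M\int g$. A subsequential limit would satisfy $\psi\le g$ off the centers, and hence everywhere. By continuity it would violate (A.3).

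Any ordering of a finite Borel partition of $\mathbb R^d$ is induced by a statistic: add the index of the piece to a one-to-one Borel map into $(0,1)$.

1) Take $M=1/(K_1\alpha)$, and radii such that $g[B_j]=\delta\lambda_j$ with $\delta$ small. By (ii),
$$m(B)<\delta/K_1=\alpha\,q[B].$$
Choose a statistic that ranks $B$ first. Propositions 2.1 and 3.1 give the two positive assertions. On the other hand, $\rho\ge g\ge K_1\alpha\,q$ everywhere, so Procedure 2.2 rejects nothing at level $K\alpha$.

2) Order the space as $B_1,E_2,B_2,\dots,E_N,B_N$, followed by the remainder. Here the $E_j$ are disjoint subsets of a fixed closed ball that avoids the centers and on which $g>0$. Choose the sizes so that
$$g[B_j]=\delta^{2(N-j)+1},\qquad g[E_j]=\delta^{2(N-j)+2}.$$
Let $P_j$ be the union of the pieces preceding $B_j$. For small $\delta$, properties (i) and (ii) hold, and also

(iii) $Mg[B\cap P_j]\le g[P_j]\le\eta\,g[B_j]$ for every $j$.

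From here on we use only (A.4), $g=\max\psi_j$, and (i)–(iii).

Each $A_j=P_j\cup B_j$ is one of the regions $D_t$. By (iii), $q[P_j]\le2\eta\,g[B_j]$. Hence every mixture $\psi\le q$ satisfies
$$\sum_j\lambda_j\frac{\psi[A_j]}{q[A_j]}\le\sum_j\lambda_j\frac{\psi[B_j]+2\eta\,g[B_j]}{Mg[B_j]}<\frac{1/K_1+2\eta}M.\tag{A.5}$$

Next let $D=D_t$ be arbitrary. Since $g\le\sum\psi_j$ and each $\psi_j\le q$, we have $g[D]\le Nm(D)$. If $D$ meets $B$, let $B_j$ be the last ball it meets, so that $P_j\subset D$. By (iii) and (i),
$$q[D]\le2g[D]+Mg[D\cap B_j]\le\Big(2N+\frac M{1-\eta}\Big)m(D).\tag{A.6}$$
The final bound also holds if $D$ misses $B$, since then $q[D]=g[D]$.

Choose $\eta$ with $K(1/K_1+2\eta)<1-\eta$, and set $M=(1/K_1+2\eta)/\alpha$. For all small $\alpha$ we have $M>1$ and
$$K\alpha\Big(2N+\frac M{1-\eta}\Big)<1.$$
Apply Proposition 3.1 to (A.5) and Proposition 2.1 to (A.6). ∎

*Proof of Theorem 3.3.* 1) Fix $K_1\in(K,L)$. Take null densities proportional to
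$$\psi_k(x)=\exp\{-(2TL+1)x^2+Cx+Tx(2kx-k^2)\},\qquad k=1,\dots,L,$$
where $T>0$. These are normal. Put $g=\max\psi_k$, $B_j=[j-\frac14,j+\frac14]$, $P_j=(-\infty,j-\frac14)$ and $\lambda_j=1/L$. Define $q$ by (A.4).

On $B_j$, for $k\ne j$,
$$\ln(\psi_j/\psi_k)=Tx\{(x-k)^2-(x-j)^2\}\ge3T/8 .$$
This gives (i). Since $q=g$ near 0 and every $\psi_k(0)=1$, a mixture $\sum z_k\psi_k\le q$ has $\sum z_k\le1$. The sum in (ii) is therefore at most $1/L+e^{-3T/8}$. Fix $T$ so that this is less than $1/K_1$.

Now $g$ is $e^{Cx}$ times a fixed positive integrable function, and there are gaps between the $B_j$. So for any $M$ and $\eta$, (iii) holds when $C$ is large. The last part of the preceding proof then applies. Since $q=\psi_L$ on $(L+\frac14,\infty)$, the model with null component $\psi_L$ has $a\to0$ as $C\to\infty$.

For $L=2$, given $\mu>0$, use instead
$$\psi_1=e^{-x^2/2+Cx},\quad\psi_2=e^{\mu x}\psi_1,\quad B_1=[-T-1,-T],\quad B_2=[T,T+1].$$
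The same argument applies, with $e^{-\mu T}$ in place of $e^{-3T/8}$. A change of location and scale gives any prescribed pair with equal variance.

2) Let $\gamma=r^{-1/J}$, $u_k=r\gamma^k$ for $0\le k\le J$, and $W=1+J(1-1/\gamma)$. Since $W/\gamma\to1+\ln(1/r)$, we can fix $J$ with $W/\gamma>K$.

Let $Q$ be uniform on $(0,1]$, and put $u_{-1}=\delta^2$. For $0\le k\le J$, let $\psi_k$ equal 1 on $(0,\delta^2]$, spread mass $\delta u_k$ uniformly over $(u_{k-1},u_k]$, and vanish elsewhere. The null densities are the normalized $\psi_k$.

For small $\delta$, every $\psi_k\le q$. Using $\psi_0$ for $t\le u_0$, and $\psi_k$ for $u_k\le t\le u_{k+1}$, gives
$$m(D_t)\ge(\delta/\gamma)\,Q(D_t)\quad\text{for all }t .$$

Let $\lambda_j=(1-1/\gamma)/W$ for $0\le j<J$, and $\lambda_J=1/W$. By telescoping, $\sum_{j\ge k}\lambda_j/u_j=1/(Wu_k)$. Any mixture $\psi=\sum z_k\psi_k\le q$ has $\sum z_k\le1$, so
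$$\sum_j\lambda_j\frac{\psi[D_{u_j}]}{u_j}\le\frac\delta W+\frac{\delta^2}r .$$
For small $\delta$ we can choose $\alpha$ strictly between this bound and $\delta/(K\gamma)$. Apply Propositions 3.1 and 2.1. ∎

### A.3. Proofs for Section 4

We first reduce to finite sets. To prove $\kappa\le K$, it suffices to find, for each $q$ and each finite $X\subset\mathbb R^d$, a mixture $\psi$ with
$$\rho/K\le\psi\le\rho\quad\text{on }X.\tag{A.7}$$
We may assume that every $f_k$ is positive somewhere on $X$. The coefficient vectors satisfying (A.7) then form a compact set, and these sets have the finite intersection property. A vector in their intersection satisfies (A.7) everywhere. It belongs to $\Gamma$ because $\rho\le q$ a.e.

**Lemma A.1.** *Let $g\ge0$ be a function on a finite set $X$. For each $y$ with $g(y)>0$, let $\psi_y$ satisfy $0\le\psi_y\le g$ and $\psi_y(y)=g(y)$. If the family $\{\psi_y\}$ has breadth at most $b$, then some nonnegative combination $\psi$ of its members satisfies $g\le\psi\le bg$.*

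*Proof.* All $\psi_y$ vanish where $g$ does, so we may assume $g>0$. By Brouwer's theorem there is $z\in[0,1]^X$ with
$$z_x=\Big(1-\sum_{y\ne x}z_y\frac{\psi_y(x)}{g(x)}\Big)^+\quad\text{for all }x\in X .$$
Put $\psi=\sum z_y\psi_y$. Then $\psi\ge g$, with equality on $Y=\{y:z_y>0\}$.

Fix $x\in X$. For $y\in Y$, let $S_y$ be the cap at $x$ defined by the point $y$ and $\sigma=g(y)/g(x)$. If $\psi_y(x)>0$, then $\psi_y\in S_y$, because $\psi_y(y)=g(y)$ and $\psi_y(x)\le g(x)$. So these caps contain every term that contributes to $\psi(x)$.

A minimal subcollection with the same union is irredundant, and hence has at most $b$ caps. The terms in $S_y$ contribute at most $\psi(y)g(x)/g(y)=g(x)$ to $\psi(x)$. Therefore $\psi(x)\le bg(x)$. ∎

*Proof of Theorem 4.1.* 1) Fix $q$ and $X$. Let $\bar c_k$ be the minimum of $\rho(y)/f_k(y)$ over $y\in X$ with $f_k(y)>0$, attained at $y_k$. Put $g=\max_k\bar c_kf_k$, so that $g\le\rho$ on $X$. We claim that
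$$\rho\le hg\quad\text{on }X.\tag{A.8}$$

Fix $x\in X$ and $\gamma>g(x)$. If $f_k(x)>0$, then
$$\gamma f_k(y_k)>\bar c_kf_k(x)f_k(y_k)=\rho(y_k)f_k(x).$$
Hence, for small $\delta>0$, the caps
$$S_y=\Big\{f\in\mathcal F_x:\ f(y)\ge\frac{\rho(y)+\delta}\gamma\,f(x)\Big\},\qquad y\in X,$$
cover $\mathcal F_x$. A minimal subcover has at most $h$ caps. For $\boldsymbol c\in\Gamma$,
$$\sum_{f_k\in S_y}c_kf_k(x)\le\frac{\gamma\,\boldsymbol c^\top\boldsymbol f(y)}{\rho(y)+\delta}\le\gamma .$$
Thus $\rho(x)\le h\gamma$. Letting $\gamma\downarrow g(x)$ proves (A.8).

Now apply Lemma A.1, taking for $\psi_y$ a function $\bar c_kf_k$ that attains $g(y)$. The resulting mixture satisfies
$$\psi/b\le g\le\rho\le hg\le h\psi\quad\text{on }X.$$
So $\psi/b$ satisfies (A.7) with $K=hb$.

2) Take a complete $h$-ary tree with the root at depth 0 and the leaves at depth $J$. Introduce a *cell* $y_\ell$ for each leaf $\ell$, and a cell $x_{i,u}$ for each internal node $u$ and each $i=1,\dots,b$. For each node $v$ and each $i$, let $U_{i,v}$ consist of

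- the cells $y_\ell$ with $\ell$ in the subtree rooted at $v$;
- the cells $x_{i,u}$ with $u$ either an internal node of that subtree or the parent of $v$.

If $v'$ is a child of $v$, then $U_{i,v'}\subset U_{i,v}$. Our family of sets consists of all the $U_{i,v}$ and all the singletons $\{y_\ell\}$.

Realize the cells as disjoint unit intervals, each carrying a translate of one continuous bump. A function on the cells is identified with the corresponding combination of bumps. The null densities are the normalized indicators of the sets.

*Breadth and Helly number.* A nonempty proper cap consists of those sets through the base cell that contain some other given cell. Private members of an irredundant collection are therefore pairwise incomparable under inclusion. The sets through $y_\ell$ are covered by $b$ chains, and those through $x_{i,u}$ by $h\le b$ chains. So the breadth is at most $b$.

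Caps are closed under passing to larger sets. A collection of caps is thus a cover as soon as it contains the minimal sets. Through $y_\ell$ the only minimal set is $\{y_\ell\}$. Through $x_{i,u}$ the minimal sets are the $U_{i,v}$ with $v$ a child of $u$. So the Helly number is at most $h$.

*Lower bound.* Let $q$ equal 1 on each cell $y_\ell$ and $h$ on each cell $x_{i,u}$. The sum of $\mathbf 1_{U_{i,v}}$ over the children $v$ of $u$ is at most $q$, and equals $h$ on $x_{i,u}$. Thus $\rho=h$ on every cell $x_{i,u}$. By (3.1), some mixture $\psi\le q$ is at least $h/\kappa$ on all these cells.

Let $z_j$ be the average coefficient of $\mathbf 1_{U_{i,v}}$ in $\psi$, over all $i$ and all $v$ at depth $j$. Put $Z_j=z_0+\dots+z_j$. Averaging $\psi$ over the cells $x_{i,u}$ with $u$ at depth $j<J$ gives $Z_j+hz_{j+1}\ge h/\kappa$. Equivalently,
$$Z_{j+1}\ge(1-1/h)Z_j+1/\kappa .$$
Hence $Z_J\ge(h/\kappa)\{1-(1-1/h)^J\}$. Averaging $\psi$ over the cells $y_\ell$ gives $bZ_J\le1$. Therefore
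$$\kappa\ge hb\,\{1-(1-1/h)^J\},$$
which exceeds $K$ for large $J$. ∎

*Proof of Proposition 4.1.* 1) For a given $q$, the two families have envelopes $\rho_i\le\kappa_i\psi_i$, with mixtures $\psi_i\le q$ a.e. The envelope of the union is at most $\rho_1+\rho_2\le\kappa_1\psi_1+\kappa_2\psi_2$. Dividing the last mixture by $\kappa_1+\kappa_2$ gives a mixture below $q$.

2) Suppose three caps at $x$, defined by points $y_1,y_2,y_3$, are irredundant. Scale their private members $\psi_j$ to equal 1 at $x$. Then $\psi_j(y_j)>\psi_i(y_j)$ for $i\ne j$. Two of the values $T(y_j)$, say the first two, lie weakly on the same side of $T(x)$. But $\psi_1/\psi_2$ equals 1 at $x$, exceeds 1 at $y_1$, and is below 1 at $y_2$. This contradicts monotonicity.

3) Order the distinct parameters increasingly. For each $y\in X$ with $\rho(y)>0$, take a mixture $\psi_y\le\rho$ attaining $\rho(y)$. Write it as $\sum z_k\tilde f_k$, where $\tilde f_k=f_k/f_k(y)$.

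Let $i$ and $j$ be the first and last indices with positive coefficient. If $j>i+1$, write $\theta_{i+1}=p\theta_i+(1-p)\theta_j$. Convexity of the exponential function gives
$$\tilde f_{i+1}\le p\tilde f_i+(1-p)\tilde f_j,$$
with equality at $y$. Replace a multiple of the right side by the same multiple of the left side, so that $z_i$ or $z_j$ vanishes. This preserves $\psi_y(y)$ and increases $\psi_y$ nowhere. By repetition, we may assume that each $\psi_y$ is a combination of two consecutive densities.

The ratio of any two such combinations is monotone in $T$. If both use $f_k,f_{k+1}$, the ratio is a fractional linear function of $f_{k+1}/f_k$. If the second uses a later pair, then after division by $f_{k+1}$ the first is nonincreasing and the second is nondecreasing.

By the argument for 2), the family $\{\psi_y\}$ has breadth at most 2. Lemma A.1 with $g=\rho$ gives $\rho\le\psi\le2\rho$ on $X$. So $\psi/2$ satisfies (A.7) with $K=2$. ∎

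For the last proof we use the following published results.

(a) (Hoffman [21]; the lattice case is due to Doignon [7].) Let $\Theta\subset\mathbb R^d$ be finite. Suppose $k$ convex sets have no common point in $\Theta$, while every $k-1$ of them do. Then $\Theta$ has $k$ points in convex position whose convex hull contains no other point of $\Theta$.

(b) (Andrews [1]; Bárány and Larman [4].) Let $d\ge2$. A $d$-dimensional lattice polytope of volume $v$ has $O_d(v^{(d-1)/(d+1)})$ vertices. The number of vertices of the convex hull of the lattice points in the ball of radius $t$ about the origin has order $t^{d(d-1)/(d+1)}$ as $t\to\infty$.

(c) (Erdős and Szekeres [10].) More than $\binom{2k-4}{k-2}$ planar points, no three collinear, include $k$ points in convex position.

(d) (Horton [22]; see [15, Section 3.2].) For each $J$ there is a Horton set of $2^J$ planar points. It has distinct abscissae, no three collinear points, and no empty convex heptagon. For $J\ge1$ it splits into an upper and a lower Horton set of equal size. Every line through two upper points passes above the lower set, and every line through two lower points passes below the upper set.

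*Proof of Theorem 4.2.* The ratio $f_\theta(y)/f_\theta(x)$ is $e^{\theta\cdot(y-x)}$ times a factor free of $\theta$. So the caps are the intersections of $\Theta$ with closed half-spaces. Each private member of an irredundant collection is strictly separated from the others, so these members are in convex position. Conversely, each vertex of a polytope can be cut off from the others by a half-space. This identifies $b$. The upper bound on $\kappa$ is Theorem 4.1.

For the lower bound, let $v_1,\dots,v_b\in\Theta$ be in convex position, with convex hull $P$. Let $\varphi$ be the standard normal density and put
$$q(x)=\varphi(x)\max_je^{v_j\cdot x}.$$
Then $\rho=q$. By (3.1) and continuity, some mixture $\psi(x)=\varphi(x)\sum_\theta z_\theta e^{\theta\cdot x}$ satisfies $q/\kappa\le\psi\le q$ everywhere.

At $x=0$ this gives $\sum z_\theta\le1$. If $\theta\notin P$, letting $x\to\infty$ in a direction that separates $\theta$ from $P$ shows that $z_\theta=0$. In a direction that exposes the vertex $v_j$, we then have $\psi/q\to z_{v_j}$. Hence each $z_{v_j}\ge1/\kappa$, and so $\kappa\ge b$.

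1) Combine $\kappa\ge b$ with part 3) of Proposition 4.1 in the collinear case, and with $\kappa\le L$ in the other.

For 2) and 3), apply (a) to the complements of the half-spaces in an irredundant cover. It shows that $\Theta$ has $h$ points in convex position whose hull contains no other point of $\Theta$.

2) Both $b$ and $h$ are affine invariants, so take $\Theta=\{1,\dots,J\}^d$. Among more than $2^d$ grid points, two agree modulo 2, and their midpoint is a grid point. Hence $h\le2^d$.

For $d\ge2$, (b) gives $b\asymp J^{d(d-1)/(d+1)}=L^{(d-1)/(d+1)}$. In the upper bound, a polytope of dimension $d'<d$ is first projected injectively onto $d'$ coordinates, which yields a smaller exponent. The case $d=1$ is covered by 1).

3) By (c), $L\le\binom{2b-2}{b-1}\le4^b$. Thus $\kappa\ge\frac12\log_2L$.

For a Horton set of size $2^J$, (d) gives $h\le6$. We claim that the upper hull of any subset has at most $2J$ vertices. This is clear for $J=1$, and follows by induction if all the vertices lie in the lower half.

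Otherwise some vertex lies in the upper half. Then no two consecutive vertices lie in the lower half, since their line would pass below that vertex. Nor can a vertex in the lower half have two neighbors in the upper half, since it would lie below their line. So only the two end vertices can lie in the lower half, and induction gives at most $2(J-1)+2$ vertices.

The same bound holds for lower hulls. Hence $b\le4J$, and $\kappa\le hb\le24J$. ∎
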